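# An alternating direction method without correction steps for monotone variational inequalities with three or more operators on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct Gauss–Seidel alternating direction method for finite-dimensional variational inequalities with three or more separable operators that are only continuous and monotone. Let the penalty $\beta_k$ and the relative multiplier step $\gamma_k$ decrease to zero, and consider problems with compact convex sets and a Slater condition. The distance from the iterates to the solution set tends to zero in the mean with weights $\gamma_k\beta_k^2$, on every such problem, if and only if $\sum_k\gamma_k\beta_k^2=\infty$. For $\beta_k=\gamma_k=k^{-1/4}$, for example, it tends to zero outside a set of indices of density zero. No correction step, proximal term or averaging of the iterates is used. With a fixed penalty, a planar linear example cycles for all nonincreasing $\gamma_k\le1/25$. On unbounded sets, with penalties bounded away from zero, no multiplier rule gives a dimension-free gap bound better than order $1/\log N$ after $N$ sweeps for three operators, or one that tends to zero for four.

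**Keywords.** variational inequalities; alternating direction method; monotone operators; vanishing penalty; lower bounds.

**AMS Subject Classification:** 90C30, 90C33, 65K15

## 1 Introduction

Our subject is the variational inequality (VI) with $n\ge3$ separable operators: find $x^*\in\Omega$ such that

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega, \tag{1}$$

where

$$f(x)=(f_1(x_1),\dots,f_n(x_n)),\qquad \Omega=\Big\{x\in\mathcal X\ \Big|\ Ax:=\sum_{i=1}^nA_ix_i=b\Big\}.$$

Here $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, each $f_i:\mathcal X_i\to\mathbb R^{n_i}$ is continuous and monotone, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. A multiplier for the linear constraint leads to the problem of finding $w^*\in\mathcal W=\mathcal X\times\mathbb R^m$ with

$$\langle Q(w^*),w-w^*\rangle\ge0,\quad\forall w\in\mathcal W,\qquad Q(x,\lambda)=\begin{pmatrix}f(x)-A^\top\lambda\\Ax-b\end{pmatrix}. \tag{2}$$

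Its solution set is denoted by $\mathcal W^*$.

The direct alternating direction method (ADM) starts from $x^0\in\mathcal X$ and $\lambda^1\in\mathbb R^m$. In sweep $k$ it finds, for $i=1,\dots,n$ in turn, a point $x_i^k\in\mathcal X_i$ with

$$\langle f_i(x_i^k)-A_i^\top(\lambda^k-\beta_ks_i^k),\,x_i-x_i^k\rangle\ge0,\quad\forall x_i\in\mathcal X_i, \tag{3}$$

where $s_i^k=\sum_{j\le i}A_jx_j^k+\sum_{j>i}A_jx_j^{k-1}-b$. It then sets

$$\lambda^{k+1}=\lambda^k-\gamma_k\beta_kr^k,\qquad r^k=Ax^k-b. \tag{4}$$

With two blocks, a constant penalty and $\gamma_k=1$, this is the method of Gabay and Mercier [2] and Gabay [3]. Liu [1] takes its three-block form as a starting point, then replaces the subproblems by projections and adds a descent step to prove convergence. We ask whether the scheme (3)–(4) itself can solve problems with merely continuous monotone operators.

With the classical parameters it cannot. Chen, He, Ye and Yuan [4] gave a divergent example with $n=3$ and $f=0$; see Xu and Wang [5] for a recent counterexample with $A_3=I$. One remedy is to correct the output of each sweep [6,7]. The positive results that we know for the uncorrected sweep concern convex programs, and they need more structure. Han and Yuan [8] and Tao and Yuan [9] use strong convexity and a small penalty. Hong and Luo [10] and Hong et al. [11] use small or diminishing multiplier steps, for structured objectives on compact polyhedra satisfying an error bound. These last two works are the closest to ours. Their proofs rest on the decrease of the augmented Lagrangian during a sweep. A monotone VI has no such function, and Theorem 4.1 shows that their conclusion fails for it.

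We prove that letting the penalty vanish as well is enough, under the following assumption.

**(A)** The sets $\mathcal X_i$ are compact, and $b$ lies in the relative interior of $A\mathcal X$.

Under (A), Theorem 3.2 determines exactly which nonincreasing null sequences $\beta_k,\gamma_k$ make $\operatorname{dist}((x^k,\lambda^k),\mathcal W^*)$ tend to zero in weighted mean on every problem. It needs no strict monotonicity, Lipschitz continuity, error bound or rank condition. We do not prove that this distance tends to zero along the whole sequence.

The theorem concerns the iterates themselves. As $\beta_k\to0$, the scheme resembles a dual subgradient method, whose primal iterates generally stay infeasible and have to be averaged [12]. The difficulty is to show that a vanishing penalty still enforces feasibility. We show that the limiting distributions of the iterates lie on flat pieces of a monotone graph, on which a substitute for the missing descent inequality holds. Limiting distributions were used for subgradient methods by Bolte, Pauwels and Ríos-Zertuche [13]. The flat pieces are analogous to the limit sets of contraction semigroups described by Dafermos and Slemrod [14].

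Section 2 collects the auxiliary results. Section 3 states the algorithm and proves convergence. Section 4 gives the cycling example and the lower bounds for arbitrary multiplier rules on unbounded sets. Section 5 concludes.

## 2 Preliminaries

Throughout, $P_S$ is the Euclidean projection onto a closed convex set $S$, $N_S$ is its normal cone, and $w^k=(x^k,\lambda^k)$. The letter $C$ and the symbol $O(\cdot)$ refer to constants independent of $k$. Put

$$d^k=(A_1^\top s_1^k,\dots,A_n^\top s_n^k),\qquad v_k=\Big(\sum_i\|A_i(x_i^k-x_i^{k-1})\|^2\Big)^{1/2},$$

$$G=\{(x,\lambda)\in\mathcal W\mid A^\top\lambda\in f(x)+N_{\mathcal X}(x)\}.$$

The set $G$ is closed, and $\mathcal W^*=\{(x,\lambda)\in G\mid Ax=b\}$. Monotonicity gives

$$\langle\lambda-\lambda',A(x-x')\rangle\ge0,\quad\forall(x,\lambda),(x',\lambda')\in G. \tag{5}$$

**Lemma 2.1** The iterates of (3) satisfy

$$\Gamma_k(x,\lambda):=\beta_k^{-1}\langle\lambda^k-\lambda,A(x^k-x)\rangle-\langle d^k,x^k-x\rangle\ge0,\quad\forall(x,\lambda)\in G, \tag{6}$$

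$$\Delta_k:=\langle d^k,x^k-x^{k-1}\rangle=\tfrac12\big(\|r^k\|^2-\|r^{k-1}\|^2+v_k^2\big), \tag{7}$$

$$\|d^k-A^\top r^k\|\le Cv_k. \tag{8}$$

If $\{x^k\}$ is bounded and $\beta_k\to0$, every cluster point of $\{w^k\}$ belongs to $G$.

**Proof.** The inequalities (3) say that

$$A^\top\lambda^k-\beta_kd^k\in f(x^k)+N_{\mathcal X}(x^k). \tag{9}$$

This gives (6) by monotonicity, and the last assertion by continuity. We have $s_0^k=r^{k-1}$, $s_n^k=r^k$ and $s_i^k-s_{i-1}^k=A_i(x_i^k-x_i^{k-1})$. These relations give (8). They also give $\Delta_k=\sum_i\langle s_i^k,s_i^k-s_{i-1}^k\rangle$, which is (7). ∎

**Lemma 2.2** Under (A), the subproblems (3) are solvable. If $\beta_k$ and $\gamma_k$ are positive and bounded, then $\{w^k\}$ is bounded.

**Proof.** A VI with a continuous operator on a nonempty compact convex set has a solution [15]. Let $H$ be the span of $A\mathcal X-b$. By (A), this set contains a ball of $H$ with center $0$ and radius $\rho>0$. By (9) and compactness,

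$$\langle\lambda^k,r^k-(Ax-b)\rangle\ge\langle f(x^k)+\beta_kd^k,x^k-x\rangle\ge-C,\quad\forall x\in\mathcal X.$$

Hence $\langle\lambda^k,r^k\rangle\ge\rho\|P_H\lambda^k\|-C$. Since $r^k\in H$,

$$\|P_H\lambda^{k+1}\|^2\le\|P_H\lambda^k\|^2-\gamma_k\beta_k(2\rho\|P_H\lambda^k\|-C).$$

Thus $\|P_H\lambda^k\|$ has bounded increments and decreases whenever it is large. The component of $\lambda^k$ in $H^\perp$ is constant. ∎

In the rest of Sections 2 and 3, the sequences $\beta_k,\gamma_k$ are positive and nonincreasing, and tend to zero. Define

$$\omega_k=\gamma_k\beta_k^2,\qquad E_N[a_k]=\frac{\sum_{k=1}^N\omega_ka_k}{\sum_{k=1}^N\omega_k}.$$

Suppose that $\sum\omega_k=\infty$. Then $a_k\to0$ implies $E_N[a_k]\to0$. Since the weights are monotone, summation by parts also gives

$$E_N[a_k-a_{k-1}]\to0\quad\text{for every bounded sequence }\{a_k\}. \tag{10}$$

**Lemma 2.3** Suppose that $\sum\omega_k=\infty$ and that $\{w^k\}$ is bounded.

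(1) If $\psi:\mathbb R^m\to\mathbb R$ has a locally Lipschitz gradient, then

$$E_N[\beta_k^{-1}\langle\nabla\psi(\lambda^k),r^k\rangle]\to0,\qquad E_N[\langle\nabla\psi(\lambda^k),r^k\rangle]\to0. \tag{11}$$

(2) Let $V\subseteq\mathbb R^m$ be a subspace and $\zeta^k=P_V\lambda^k/\beta_k$. If $\psi:V\to\mathbb R$ is smooth and constant outside a ball, then

$$E_N[\langle\nabla\psi(\zeta^k),r^{k-1}\rangle]\to0. \tag{12}$$

**Proof.** (1) By (4) and Taylor's formula,

$$\omega_k\beta_k^{-1}\langle\nabla\psi(\lambda^k),r^k\rangle=\psi(\lambda^k)-\psi(\lambda^{k+1})+O(\gamma_k\omega_k).$$

Summing gives the first limit. Multiplying by $\beta_k$ and summing by parts gives the second.

(2) We have $\zeta^{k+1}=\rho(\zeta^k-\gamma_kP_Vr^k)$ with $\rho=\beta_k/\beta_{k+1}\ge1$. Because $\nabla\psi$ has compact support, uniformly in $\zeta\in V$,

$$|\psi(\rho\zeta)-\psi(\zeta)|+\|\nabla\psi(\rho\zeta)-\nabla\psi(\zeta)\|\le C\min\{1,\log\rho\}=O(1-\rho^{-2}).$$

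Taylor's formula at $\zeta^k-\gamma_kP_Vr^k$ therefore yields

$$\omega_k\langle\nabla\psi(\zeta^{k+1}),r^k\rangle=\beta_k^2\big(\psi(\zeta^k)-\psi(\zeta^{k+1})\big)+O(\gamma_k\omega_k+\beta_k^2-\beta_{k+1}^2).$$

The first term on the right has bounded partial sums, since $\psi$ is bounded and $\beta_k$ is monotone. Summing and shifting the index by (10) proves (12). ∎

The next lemma describes the possible limiting distributions. For $w=(x,\lambda)$ and $w'=(x',\lambda')$, write

$$B(w,w')=\langle\lambda,Ax'\rangle+\langle\lambda',Ax\rangle.$$

**Lemma 2.4** Let $\mu$ be a probability measure with mean zero and compact support $\Sigma\subseteq G$, and suppose that

$$\int\langle\nabla\psi(\lambda),Ax\rangle\,d\mu=0\quad\text{for all smooth }\psi. \tag{13}$$

Put $K=\operatorname{conv}\Sigma$, $L=\operatorname{span}\Sigma$, and

$$\Lambda=\{\lambda\mid(x,\lambda)\in K\text{ for some }x\},\qquad V=\{Ax\mid(x,0)\in L\}.$$

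(1) $K$ contains a neighborhood of $0$ in $L$, and $B=0$ on $L\times L$.

(2) For every $\hat\lambda\in\Lambda$ there is $\hat x$ such that $(\hat x,\hat\lambda)\in K$ and $A\hat x$ is orthogonal to both $V$ and $N_\Lambda(\hat\lambda)$.

**Proof.** (1) A linear function that is nonnegative on $K$ has integral zero, so it vanishes on $\Sigma$. Hence $0$ is interior to $K$ in $L$.

Taking $\psi=\|\lambda\|^2/2$ in (13) gives $\int\langle\lambda,Ax\rangle d\mu=0$. Thus the left side of (5) has integral zero with respect to $\mu\times\mu$. It is continuous and nonnegative on $\Sigma\times\Sigma$, so it vanishes there. Integrating this identity in $w'$ gives $\langle\lambda,Ax\rangle=0$ on $\Sigma$. Expanding it then gives $B=0$ on $\Sigma\times\Sigma$, and hence on $L\times L$.

(2) Let $U=\operatorname{span}\Lambda$. Part (1) implies $V\perp U$. Therefore

$$S\lambda=P_UAx,\qquad(x,\lambda)\in L,$$

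is a well-defined linear map $S:U\to U$.

Let $\bar x(\lambda)$ be the conditional mean of $x$ given $\lambda$. Then $(\bar x(\lambda),\lambda)\in K$ almost everywhere. In (13) take $\psi(\lambda)=\langle\nu,\lambda\rangle\chi(\lambda)$, where $\nu\perp U$ and $\chi$ is any smooth function. On $U$ its gradient is $\chi(\lambda)\nu$. It follows that $A\bar x(\lambda)\in U$, so $A\bar x(\lambda)=S\lambda$ almost everywhere.

Consequently the set

$$\{\lambda\mid(x,\lambda)\in K\text{ and }Ax=S\lambda\text{ for some }x\}$$

has full measure under the $\lambda$-marginal of $\mu$. It is compact and convex, so it equals $\Lambda$. We can thus choose $\hat x$ with $(\hat x,\hat\lambda)\in K$ and $A\hat x=S\hat\lambda\in U$. In particular, $A\hat x\perp V$.

For a smooth $\psi$ put $\psi_t(\lambda)=\psi(e^{tS}P_U\lambda)$. By (13),

$$\frac d{dt}\int\psi_t\,d\mu=\int\langle\nabla\psi_t(\lambda),S\lambda\rangle d\mu=\int\langle\nabla\psi_t(\lambda),Ax\rangle d\mu=0.$$

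So the $\lambda$-marginal, and with it $\Lambda$, is invariant under $e^{tS}$ for all real $t$. If $\nu\in N_\Lambda(\hat\lambda)$, the function $t\mapsto\langle\nu,e^{tS}\hat\lambda\rangle$ has a maximum at $t=0$. Hence $\langle\nu,S\hat\lambda\rangle=0$. ∎

## 3 Algorithm and convergence

The following estimate replaces the decrease of the augmented Lagrangian.

**Lemma 3.1** Let $b=0$, let $\{w^k\}$ be bounded, and let $\mu,K,\Lambda,V$ be as in Lemma 2.4. Put

$$g_k=\Gamma_k(0),\qquad\zeta^k=P_V\lambda^k/\beta_k,\qquad\epsilon_k=\operatorname{dist}((x^{k-1},\lambda^k),K),$$

$$D_k=\beta_k^{-1}\langle\lambda^k-P_\Lambda\lambda^k,r^k\rangle.$$

Then $g_k\ge0$, $\|\zeta^k\|\le C(1+g_k)$, and

$$D_k\ge\Delta_k-C, \tag{14}$$

$$D_k\ge\Delta_k+\langle\zeta^k,r^{k-1}\rangle-C(1+g_k)\epsilon_k. \tag{15}$$

**Proof.** Since $\langle\lambda,Ax\rangle=0$ on $L$, the function $\Gamma_k$ is affine on $L$:

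$$\Gamma_k(w)=g_k-\eta_k(w),\qquad\eta_k(w)=\beta_k^{-1}B(w^k,w)-\langle d^k,x\rangle.$$

By (6) it is nonnegative on $\Sigma$, and hence on $K$. As $K$ contains a neighborhood of $0$ in $L$, we get $g_k\ge0$ and

$$|\eta_k(w)|\le Cg_k\|w\|,\quad\forall w\in L. \tag{16}$$

For $(y,0)\in L$ we have

$$\eta_k(y,0)=\langle\zeta^k,Ay\rangle-\langle d^k,y\rangle. \tag{17}$$

The vectors $Ay$ fill $V$ and $d^k$ is bounded, so $\|\zeta^k\|\le C(1+g_k)$.

Let $\hat\lambda=P_\Lambda\lambda^k$, and take $\hat w=(\hat x,\hat\lambda)$ from Lemma 2.4(2). Since $\lambda^k-\hat\lambda\in N_\Lambda(\hat\lambda)$,

$$0\le\Gamma_k(\hat w)=D_k-\langle d^k,x^k-\hat x\rangle. \tag{18}$$

The last inner product and $\Delta_k$ are bounded, which proves (14).

Next let $\tilde w=(\tilde x,\tilde\lambda)=P_K(x^{k-1},\lambda^k)$. Both $\tilde\lambda$ and $\hat\lambda$ lie within $\epsilon_k$ of $\lambda^k$. Fix a linear right inverse of the map $(x,\lambda)\mapsto\lambda$ from $L$ onto $U$, and apply it to $\tilde\lambda-\hat\lambda$. This gives a decomposition

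$$\tilde w-\hat w=(y,0)+z,\qquad(y,0)\in L,\quad z\in L,\quad\|z\|\le C\epsilon_k.$$

In particular, $\hat x+y=x^{k-1}+O(\epsilon_k)$. Now

$$0\le\Gamma_k(\tilde w)=\Gamma_k(\hat w)-\eta_k(y,0)-\eta_k(z).$$

Substitute (16)–(18), and use $\langle\zeta^k,A\hat x\rangle=0$. We obtain

$$D_k\ge\langle d^k,x^k-(\hat x+y)\rangle+\langle\zeta^k,A(\hat x+y)\rangle-Cg_k\epsilon_k.$$

Replacing $\hat x+y$ by $x^{k-1}$ costs at most $C(1+g_k)\epsilon_k$. This proves (15). ∎

The residual $e(w)=w-P_{\mathcal W}[w-Q(w)]$ is continuous on $\mathcal W$ and vanishes exactly on $\mathcal W^*$. We use it as the stopping test.

**Algorithm 3.1**

*Step 0:* Choose $\varepsilon\ge0$, $x^0\in\mathcal X$, $\lambda^1\in\mathbb R^m$, and positive nonincreasing sequences $\beta_k\to0$ and $\gamma_k\to0$. Set $k=1$.

*Step 1:* For $i=1,\dots,n$, let $x_i^k$ be any solution of (3).

*Step 2:* If $\|e(w^k)\|<\varepsilon$, stop.

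*Step 3:* Compute $\lambda^{k+1}$ by (4), increase $k$ by one, and return to Step 1.

Statements about the infinite sequence refer to $\varepsilon=0$.

**Theorem 3.1** Suppose that $\sum\gamma_k\beta_k^2=\infty$ and that Algorithm 3.1 generates a bounded sequence. Then $\mathcal W^*\ne\emptyset$, and

$$E_N[\operatorname{dist}(w^k,\mathcal W^*)]\to0,\qquad E_N[\|e(w^k)\|]\to0. \tag{19}$$

**Proof.** Let $\mu_N$ be the probability measure that gives $w^1,\dots,w^N$ weights proportional to $\omega_1,\dots,\omega_N$. All these measures are carried by one compact set. It suffices to show that every weak cluster point $\mu$ of $\{\mu_N\}$ is supported in $\mathcal W^*$. All limits in $N$ below are taken along a subsequence with $\mu_N\to\mu$.

By Lemma 2.1, $\mu$ is supported in $G$. By (11), $\int\langle\nabla\psi(\lambda),Ax-b\rangle d\mu=0$ for every smooth $\psi$. Taking $\psi$ linear shows that the mean $(\bar x,\bar\lambda)$ of $\mu$ satisfies $A\bar x=b$. Move the origin to this mean, replacing $f$ by $f(\cdot+\bar x)-A^\top\bar\lambda$. The scheme keeps its form, with $b=0$. Lemmas 2.4 and 3.1 now apply.

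Use (11) with $\psi=\frac12\operatorname{dist}(\cdot,\Lambda)^2$ and with $\psi=\frac12\|\cdot\|^2$. This gives

$$E_N[D_k]\to0,\qquad E_N[\beta_k^{-1}\langle\lambda^k,r^k\rangle]\to0. \tag{20}$$

Since

$$g_k=\beta_k^{-1}\langle\lambda^k,r^k\rangle-\langle d^k,x^k\rangle, \tag{21}$$

the means $E_N[g_k]$ are bounded, and so are the means $E_N[\|\zeta^k\|]$. Moreover $E_N[\operatorname{dist}(w^k,K)]\to0$ and $\lambda^k-\lambda^{k-1}\to0$. Hence $E_N[\epsilon_k]\to0$ by (10).

We cannot average (15) directly, because $g_k$ may be very large at rare indices. At those indices we use (14). Fix $R\ge1$ and a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\theta_k=\begin{cases}\chi(\|\zeta^k\|/R),&g_k\le R^2,\\0,&g_k>R^2.\end{cases}$$

Multiply (15) by $\theta_k$ and (14) by $1-\theta_k$, and add. With $C$ independent of $R$,

$$\Delta_k\le D_k-\theta_k\langle\zeta^k,r^{k-1}\rangle+C(1+R^2)\epsilon_k+C(1-\theta_k). \tag{22}$$

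By Markov's inequality, the indices with $g_k>R^2$ have relative weight at most $C/R^2$. Those with $\|\zeta^k\|>R$ have relative weight at most $C/R$. Therefore $E_N[1-\theta_k]\le C/R$.

The function $\psi(\zeta)=\int_0^{\|\zeta\|}t\chi(t/R)\,dt$ satisfies the hypotheses of Lemma 2.3(2). Its gradient is $\chi(\|\zeta\|/R)\zeta$, which has norm at most $2R$. Also $\theta_k\zeta^k=\nabla\psi(\zeta^k)$ whenever $g_k\le R^2$. So (12) gives

$$\limsup_N\big|E_N[\theta_k\langle\zeta^k,r^{k-1}\rangle]\big|\le2R\cdot C/R^2.$$

Averaging (22), we obtain $\limsup_NE_N[\Delta_k]\le C/R$. As $R$ is arbitrary, (7) and (10) imply

$$E_N[v_k^2]\to0. \tag{23}$$

Finally, (8) gives $\langle d^k,x^k\rangle\ge\|r^k\|^2-Cv_k$. Since $g_k\ge0$, it follows from (21) that

$$\|r^k\|^2\le\beta_k^{-1}\langle\lambda^k,r^k\rangle+Cv_k.$$

By (20) and (23), $E_N[\|r^k\|^2]\to0$. Thus the linear constraint holds on the support of $\mu$. This support lies in $G$, so it lies in $\mathcal W^*$. ∎

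**Theorem 3.2** Let $n\ge3$, and let $\beta_k,\gamma_k$ be positive nonincreasing sequences tending to zero. The following statements are equivalent.

(1) $\sum_k\gamma_k\beta_k^2=\infty$.

(2) For every problem satisfying (A) and every starting point, $E_N[\operatorname{dist}(w^k,\mathcal W^*)]\to0$.

(3) For every problem satisfying (A), every starting point and every $\varepsilon>0$, Algorithm 3.1 stops after finitely many sweeps.

Suppose in particular that $\beta_k=\beta k^{-a}$ and $\gamma_k=\gamma k^{-c}$, where $\beta,\gamma,a,c>0$ and $2a+c<1$. Then, under (A), $\operatorname{dist}(w^k,\mathcal W^*)\to0$ outside a set of indices of natural density zero.

**Proof.** Lemma 2.2 and Theorem 3.1 show that statement (1) implies the other two.

Conversely, suppose that $\sum\omega_k<\infty$. Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal X_1$ be the closed unit disc and $f_1(x)=\mathrm ix$. Let the other sets be $\{0\}$, with zero operators. Take $A_i=I$, $b=0$ and $\lambda^1\ne0$. As long as the disc constraint is inactive,

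$$r^k=x_1^k=\frac{\lambda^k}{\beta_k+\mathrm i},\qquad|\lambda^{k+1}|^2=\frac{1+(1-\gamma_k)^2\beta_k^2}{1+\beta_k^2}\,|\lambda^k|^2.$$

The last factor is positive and equals $1+O(\omega_k)$. Its partial products are therefore bounded above and away from zero. For small $\lambda^1$ the constraint is never active, and $\inf_k|r^k|>0$. Both statements (2) and (3) fail.

For the power sequences, $\sum_{k\le N}\omega_k\le N\omega_N/(1-2a-c)$. Since $\omega_k\ge\omega_N$ for $k\le N$, statement (2) implies that the ordinary means of $\operatorname{dist}(w^k,\mathcal W^*)$ tend to zero. By the Koopman–von Neumann lemma, a bounded nonnegative sequence with this property tends to zero outside a set of density zero. ∎

**Remark 3.1** The order of the blocks may change arbitrarily from sweep to sweep. If $s_i^k$ denotes the constraint residual just after block $i$ is updated, then (6)–(9) still hold. No other property of the sweep was used.

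## 4 Limits of a fixed penalty and of unbounded sets

We first show that small or diminishing multiplier steps do not suffice by themselves, even for linear operators on polygons.

**Theorem 4.1** There are a problem satisfying (A), with $n=3$, $m=2$, $A_i=I$, linear monotone operators and polygonal sets, and a starting point with the following property. For $\beta_k\equiv1$ and every nonincreasing sequence $\gamma_k\in[0,1/25]$, the sequence $\{x^k\}$ has period $7$, and $\|Ax^k-b\|>1/2$ for all $k$.

**Proof.** Put $\vartheta=4\pi/7$, $z=e^{\mathrm i\vartheta}$ and $\rho=1+2\cos\vartheta=0.5549\ldots$. Let each $\mathcal X_i$ be the convex hull of the seventh roots of unity. Let $b=0$, and let $f_i(x)=\mathrm i\rho(\sin\vartheta)x$, which is skew and hence monotone. Start from $x_i^0=z^i$ and $\lambda^1=0$.

We check that $x_i^k=z^{3k+i}$ solves (3)–(4). For these points,

$$s_i^k=(1+z^{-1}+z^{-2})x_i^k=\rho\bar z\,x_i^k,\qquad r^k=\rho z^{3k+2}.$$

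The partial sums of $r^k$ have modulus at most $\rho/\sin(\pi/7)<1.28$. Summation by parts in (4) gives $|\lambda^k|\le1.28\gamma_1<0.052$. Furthermore,

$$\lambda^k-s_i^k-f_i(x_i^k)=\lambda^k+\rho|\cos\vartheta|\,x_i^k.$$

The normal cone of the heptagon at $x_i^k$ has axis $x_i^k$ and half-angle $\pi/7$. It contains this vector, because $\rho|\cos\vartheta|\sin(\pi/7)>0.053$. So (3) holds. Each subproblem is strongly monotone and has only one solution. Finally, $|r^k|=\rho>1/2$. ∎

Next we allow unbounded sets and replace (4) by an arbitrary choice of multipliers. Accuracy is measured by the restricted gap

$$\operatorname{Gap}(\hat x)=\sup\{\langle f(x),\hat x-x\rangle\mid x\in\Omega,\ \|x\|\le2\},$$

which is nonpositive at every solution. Write $h_k=1/\beta_k$ and $\tau_k=\sum_{j\le k}h_j$. We call a positive penalty sequence *admissible* if, for all $k$,

$$h_k\le1\quad\text{when }n=3,\qquad h_k\le(1+\tau_k)^{1/3}\quad\text{when }n\ge4.$$

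Every sequence with $\beta_k\ge1$ is admissible; other positive lower bounds reduce to this one by scaling $f$. For $n\ge4$, the sequences $\beta_k=\beta k^{-a}$ with $\beta\ge2$ and $0\le a\le1/2$ are admissible too.

The proof below hides information in a region that the method never visits, as in the lower bounds of Nemirovski and Yudin [16]. Here a resonance between consecutive blocks keeps the iterates out of that region.

**Theorem 4.2** There is an absolute constant $c_0>0$ with the following property. For every $n\ge3$ and $N\ge2$ there are two problems (1) with the same sets, $A_i=I$, $b=0$, $m=O(\log N)$ and $4$-Lipschitz monotone operators. Each has a solution of norm $\sqrt2$ with zero multiplier. There is a common starting point within distance $3$ of both solutions such that:

(1) For all $\lambda^1,\dots,\lambda^N$ and all admissible penalties, the sweeps (3) produce the same $x^k$ and $f(x^k)$ on the two problems for $0\le k\le N$.

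(2) Every point $\hat x$ satisfies, on at least one of the problems,

$$\operatorname{Gap}(\hat x)\ge\frac{c_0}{\log N}\quad\text{if }n=3,\qquad\operatorname{Gap}(\hat x)\ge c_0\quad\text{if }n\ge4.$$

**Proof.** Extra blocks can be given the set $\{0\}$, so assume $n\in\{3,4\}$.

*The problems.* Put $\ell=\lceil2\log_2N\rceil$ and $\epsilon=1/100$. Let $\sigma=0$ for $n=3$ and $\sigma=1/3$ for $n=4$. For $l=0,\dots,\ell$ define

$$\delta_l=\epsilon2^{-l},\qquad\vartheta_l=\epsilon2^{-l(1+\sigma)/2},\qquad a_l=\begin{cases}(\ell+1)^{-1/2},&n=3,\\2^{-l/6},&n=4.\end{cases}$$

Let $\delta_{-1}=1$ and $\vartheta_{-1}=a_{-1}=0$. Put $\kappa=\epsilon^3/(16(\ell+1))$ for $n=3$, and $\kappa=\epsilon^5/64$ for $n=4$.

Each block has coordinates $(u,t)$, with $u=(u_{-1},\dots,u_\ell)\in\mathbb C^{\ell+2}$ and $t\in\mathbb R$. The last block is restricted by $|t|\le1$, and the others are free. Define

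$$Z(u,t)=((\mathrm i\vartheta_lu_l)_l,0),\qquad q(u)=\tfrac12\sum_l\delta_l|u_l|^2,$$

$$\rho^\pm=\tfrac\kappa2(1\mp t)-q(u),\qquad\phi^\pm=q+\frac{\max\{\rho^\pm,0\}^2}{4\kappa}.$$

The operators are $f_1=0$, $f_i=Z$ for $1<i<n$, and $f_n^\pm=Z+\nabla\phi^\pm$.

The function $\phi^\pm$ is continuously differentiable. Where $\rho^\pm>0$, we have $q\le\kappa$, $\rho^\pm\le\kappa$ and $\|\nabla\rho^\pm\|^2\le2q+\kappa^2/4\le3\kappa$. There its Hessian is

$$\Big(1-\frac{\rho^\pm}{2\kappa}\Big)\nabla^2q+\frac1{2\kappa}\nabla\rho^\pm(\nabla\rho^\pm)^\top,$$

which has eigenvalues in $[0,3]$. Elsewhere $\phi^\pm=q$. Since $Z$ is skew with norm at most $1$, all the operators are monotone and $4$-Lipschitz.

A solution with zero multiplier is $x_n^*=(0,\pm1)$, $x_1^*=-x_n^*$, with the other blocks zero. Start from $x_2^0=((a_l)_l,0)$, give $x_n^0$ the coordinate $u_{-1}=1$, and set all other coordinates to zero. Then $\|x^0-x^*\|^2=\sum_la_l^2+3\le8$.

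*The iterates.* The first subproblem forces $\lambda^k-\beta_ks_1^k=0$, that is, $x_1^k=h_k\lambda^k-\sum_{j>1}x_j^{k-1}$. As long as $|t|\le1$ is inactive, the other subproblems become

$$x_i^k+h_kf_i(x_i^k)=x_i^{k-1}+h_kf_{i-1}(x_{i-1}^k),\qquad2\le i\le n. \tag{24}$$

The multiplier does not occur in (24).

Solve (24) with $f_n^\pm$ replaced by $Z+\nabla q$. The $t$-coordinates of blocks $2,\dots,n$ then stay zero. We claim that the $u$-part $u^k$ of $x_n^k$ satisfies

$$q(u^k)\ge\kappa,\qquad0\le k\le N. \tag{25}$$

At such points $f_n^+=f_n^-=Z+\nabla q$. The subproblems have unique solutions, so (25) will prove assertion (1).

If $\tau_k<1$, then $u_{-1}^k=\prod_{j\le k}(1+h_j)^{-1}\ge e^{-1}$, and (25) holds.

Otherwise admissibility gives $\tau_k\le N(2\tau_k)^{1/3}$, so $\tau_k<2N^2$. Choose $l\le\ell$ with $T:=2^l\le\tau_k<2T$, and drop the subscript from $a_l,\delta_l,\vartheta_l$. For $j\le k$ we have $h_j\le(3T)^\sigma$. Hence

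$$\sum_{j\le k}h_j^2\vartheta^2\le3\epsilon^2,\qquad h_j\vartheta\le2\epsilon,\qquad\sum_{j\le k}h_j\delta\le2\epsilon. \tag{26}$$

Put $J_j=(1+\mathrm ih_j\vartheta)^{-1}$ and $\Pi_j=\prod_{\nu\le j}J_\nu$. By (26), $|\Pi_k|^2\ge1/2$. By (24), coordinate $l$ of $x_2^j$ is $a\Pi_j$. When $n=4$, coordinate $l$ of $x_3^j$ is $\mathrm i\vartheta a\Pi_j\sum_{\nu\le j}h_\nu J_\nu$. In the last block,

$$u_l^k=a\Pi_k(\mathrm i\vartheta)^{n-2}\sum_{j\le k}h_jJ_jH_j\prod_{\nu=j}^k(1+h_\nu\delta J_\nu)^{-1},$$

where $H_j=1$ for $n=3$ and $H_j=\sum_{\nu\le j}h_\nu J_\nu$ for $n=4$.

After $H_j$ is expanded, each term of this sum is $h_j$ (for $n=3$) or $h_jh_\nu$ (for $n=4$) times a product of factors $(1+z)^{-1}$. By (26), the numbers $z$ in one product satisfy $\sum|z|\le6\epsilon$. So each product has real part at least $1/2$. Using $\sum_{\nu\le j\le k}h_\nu h_j\ge\tau_k^2/2$, we find

$$|u_l^k|\ge\tfrac12a|\Pi_k|\vartheta T\quad(n=3),\qquad|u_l^k|\ge\tfrac14a|\Pi_k|\vartheta^2T^2\quad(n=4).$$

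In both cases, substituting the parameters gives $q(u^k)\ge\frac12\delta|u_l^k|^2\ge\kappa$. This proves (25).

*The gap.* Consider the feasible point $x^\pm$ with $x_n^\pm=(0,\pm\frac12)$, $x_1^\pm=-x_n^\pm$, and the other blocks zero. There $f_n^\pm=(0,\mp\kappa/16)$, and the other operators vanish. If $\hat t$ is the last coordinate of $\hat x_n$, then

$$\langle f^\pm(x^\pm),\hat x-x^\pm\rangle=\frac\kappa{16}\Big(\frac12\mp\hat t\Big).$$

One of these two numbers is at least $\kappa/32$. This proves assertion (2). ∎

**Remark 4.1** Theorem 4.2 covers every method that learns about $f$ only through the iterates of (3) and the operator values at them. Such a method may choose its multipliers and admissible penalties adaptively, and it may output any point. On the same problems, the averaged extragradient method applied to (2) has gap $O(1/N)$, with a constant depending only on $n$ [17]. This gives a reason, beyond the cost of the subproblems, to move from the sweep to projection steps as in [1].

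## 5 Conclusions

On compact sets with a Slater condition, the direct ADM solves continuous monotone VIs with any number of blocks, using parameters that do not depend on the problem. For nonincreasing null sequences, the exact condition for convergence in weighted mean, and for finite termination at every positive tolerance, is $\sum\gamma_k\beta_k^2=\infty$. A fixed penalty can cause cycling however small the multiplier steps are. On unbounded sets with four or more blocks and admissible penalties, no multiplier rule has a dimension-free rate.

Our convergence proof gives no rate for the iterates. We also do not know whether the exceptional set of indices in Theorem 3.2 can be removed.
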